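# Mode Creation as an Edge Effect of Gamma Associated Kernel Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gamma and lognormal associated kernels are both used to avoid boundary bias on the half-line. With the lognormal kernel, increasing the bandwidth never creates a mode. We determine how often, and where, it does so with the gamma kernel. Suppose that the density is bounded with two bounded continuous derivatives, is positive on $[0,b]$, has nonzero slope at the origin and has no degenerate critical point in $[0,b]$. As the bandwidth grows from $n^{-a}$, $1/3<a<1$, to a small constant, the number of modes born in $(0,b)$ is equivalent in probability to $\kappa(a-1/3)\log n$. The positive constant $\kappa$ is explicit and does not depend on the density. All these modes are born within $O_{\mathbb P}(n^{-1/3})$ of the origin. We also show that every finite sequence of positive integers is the sequence of mode counts of some sample at arbitrarily prescribed distinct bandwidths.

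**AMS Subject Classification:** 62G07; 62G20; 60G60.

**Keywords:** Asymmetric kernel, Boundary effect, Critical bandwidth, Kac–Rice formula, Number of modes.

## 1 Introduction

Consider independent observations $X_1,\dots,X_n$ from a density $f$ on $(0,\infty)$. The gamma kernel estimator of Chen [4] is
$$\widehat f_{n,h}(x)=\frac1n\sum_{i=1}^nK_{x,h}(X_i),\qquad K_{x,h}(u)=\frac1h\gamma_{x/h}\Big(\frac uh\Big),\qquad \gamma_y(v)=\frac{v^ye^{-v}}{\Gamma(y+1)}.\tag{1.1}$$
Kokonendji and Libengué Dobélé-Kpoka [9] study the convergence of continuous associated kernel estimators in general. They present them as free of edge effects, and single out the gamma and lognormal kernels among the good smoothers on the half-line. Their results, like the boundary analysis in [15] and the minimax theory in [12], concern one bandwidth at a time. We ask whether an edge effect survives in the way the estimate changes with the bandwidth. How often does more smoothing create a mode, and where?

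For the Gaussian kernel it never does (Silverman [13]), and the lognormal kernel inherits this property. Among convolution kernels the property essentially characterizes the Gaussian [2]. The closest work to ours is that of Hall, Minnotte and Zhang [6]. They show that the number of modes is non-monotone with positive probability, or even almost surely, for common compactly supported kernels. The von Mises kernel fails too [7]. Rice-type formulas have been used to count modes at a single bandwidth, in [10] and [5]. We know of no published asymptotics for the number of modes created as the bandwidth varies.

To make the question precise, put $h=e^t$ and
$$F(y,t)=\widehat f_{n,h}(hy)=\frac1{nh}\sum_{i=1}^n\gamma_y(X_i/h),\qquad F_r=\partial_y^rF .$$
A *birth* of a smooth function $G$ is a point $(y,t)$, $y>0$, at which
$$G_y=G_{yy}=0\quad\text{and}\quad J:=-G_{yt}\,G_{yyy}>0.\tag{1.2}$$
There, $J$ is the Jacobian determinant of $(G_y,G_{yy})$, and a new maximum and minimum appear as $t$ increases. The *position* of a birth of $F$ is $x=hy$.

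Let $\mathcal N_n(h)$ be the number of modes (local maxima) of $\widehat f_{n,h}$ in $(0,\infty)$, and let $\psi=\Gamma'/\Gamma$. Since $\partial_y\gamma_y(v)=\gamma_y(v)\{\log v-\psi(y+1)\}$ and $\psi(y+1)>\log y$, the estimate decreases beyond $\max X_i$. By analyticity, $\mathcal N_n(h)$ is finite and all modes are strict, so they persist under small changes of $h$. Hence a birth at bandwidth $h$ gives $\mathcal N_n(h')>\mathcal N_n(h)$ for all $h'$ slightly larger than $h$.

Our main results require the following assumption.

**(H)** The function $f$ belongs to $\mathscr C^2[0,\infty)$, and $f,f',f''$ are bounded. On $[0,b]$, $f$ is positive and $f',f''$ have no common zero. Also $f'(0)\ne0$. The numbers $\eta_n$ satisfy $n\eta_n/\log n\to\infty$ and $n\eta_n^3\to0$.

Under (H), consider the births with position in $(0,b)$ and bandwidth between $\eta_n$ and a small constant. We prove that they all lie within $O_{\mathbb P}(n^{-1/3})$ of the origin (Theorem 2.5), and that their number is equivalent in probability to $\kappa\log(n^{-1/3}/\eta_n)$ (Theorem 2.6). Before that, Theorem 2.3 shows that positive mode counts at finitely many bandwidths obey no constraint at all. Section 3 draws some consequences and compares with the lognormal kernel.

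## 2 Results and remarks

Throughout, $z=y+1$ and $\gamma_y^{(r)}=\partial_y^r\gamma_y$. The random variable $\mathcal Z_{x,h}$ has density $K_{x,h}$. Positive constants $c,C$ do not depend on $n$, $y$ or $h$.

We begin with three identities. The second rests on the classical representation of a gamma law as a negative binomial mixture of gamma laws (see [11]).

**Proposition 2.1.** *(i) One has $\partial_tF(y,t)=z\{F(y+1,t)-F(y,t)\}$. At every birth of $F$,*
$$J\le\frac z2\int_0^1F_4(y+s,t)^2\,ds.\tag{2.1}$$

*(ii) For $0<p\le1$ and $q=1-p$, put*
$$T_pP(y)=\sum_{k\ge0}\pi_k(y)P(y+k),\qquad \pi_k(y)=\frac{\Gamma(z+k)}{k!\,\Gamma(z)}\,p^zq^k .$$
*Then $p\gamma_\cdot(pv)=T_p\gamma_\cdot(v)$, so that $F(\cdot,t')=T_{\exp(t-t')}F(\cdot,t)$ for $t'\ge t$. If $P\in\mathscr C^2[0,\infty)$ and $P,P',P''$ are bounded, then*
$$|(T_pP)^{(r)}(y)|\le p^{-r}\sup_{y'\ge y}|P^{(r)}(y')|,\qquad r=0,1,2.\tag{2.2}$$

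*(iii) Let $V,V'$ be independent of each other and of $\mathcal Z_{x,h}$, each with Laplace transform $\lambda^{-1}\log(1+\lambda)$. For bounded Lipschitz $f$,*
$$\mathbb E\widehat f_{n,h}'(x)=\mathbb Ef'(\mathcal Z_{x,h}+hV).$$
*Under (H), also $\mathbb E\widehat f_{n,h}''(x)=\mathbb Ef''(\mathcal Z_{x,h}+hV+hV')$ and $|\mathbb EF_4(y,t)|\le Ch^2/z$.*

*Proof.* (i) The equation follows from $v\gamma_y(v)=z\gamma_{y+1}(v)$. Differentiate it in $y$ and apply Taylor's formula. Where $F_1=F_2=0$, this gives $\partial_tF_1=(z/2+1/6)F_3+E$ with
$$E=\int_0^1\Big\{\frac{z(1-s)^2}2+\frac{(1-s)^3}6\Big\}F_4(y+s,t)\,ds .$$
Thus $J=-(z/2+1/6)F_3^2-EF_3\le E^2/(2z)$. The braces are at most $z$, whence (2.1).

(ii) For the first claim, expand $e^{qv}$ in $e^{-pv}=e^{-v}e^{qv}$. Next, differentiate $\sum_k\pi_k(y)w^k=\{p/(1-qw)\}^z$ in $y$. This yields $(T_pP)'=T_p\mathcal AP$, where
$$\mathcal AP=P'+\sum_{l\ge1}\frac{q^l}l\{P(\cdot+l)-P\}.$$
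The operator $\mathcal A$ commutes with differentiation, and $|\mathcal AP(y)|\le p^{-1}\sup_{y'\ge y}|P'(y')|$. As the $\pi_k$ are probabilities, (2.2) follows.

(iii) The product of independent standard uniform and exponential variables has the stated transform. Comparing Laplace transforms shows that $w\mapsto\int_w^\infty\gamma_y^{(1)}(v)\,dv$ is the density of $\mathcal Z_{y,1}+V$. Integration by parts then gives, for bounded Lipschitz $g$,
$$\int\gamma^{(1)}_yg=\int\gamma_y\,\mathcal Gg,\qquad \mathcal Gg(v)=\mathbb Eg'(v+V).$$
Apply this once or twice to $g=f(h\,\cdot)$. Finally, $\mathbb EF_4=\int\gamma_y^{(2)}\mathcal G^2g$, where $|\mathcal G^2g|\le h^2\|f''\|_\infty$ and $\|\gamma_y^{(2)}\|_1\le2\psi'(z)\le4/z$. ■

We turn to the fluctuations $\bar F=F-\mathbb EF$. With $W$ a standard Brownian motion, define
$$\bar F^{\tau}(y,s)=(ne^\tau)^{1/2}\bar F(y,\tau+s),\qquad \mathbb W(y,s)=\int_0^\infty e^{-s}\gamma_y(e^{-s}v)\,dW(v).$$

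**Proposition 2.2.** *Let $f$ be bounded and continuous at $0$.*

*(i) For fixed $r\ge0$, and for $nh\ge1$ and $Y\ge0$,*
$$\{\mathbb E\bar F_r(y,t)^4\}^{1/4}\le\frac{C}{(nh)^{1/2}z^{r/2+1/4}},\qquad \mathbb E\sup_{y\ge Y}\bar F_r(y,t)^4\le\frac{C}{(nh)^2(1+Y)^{2r+1/2}}.\tag{2.3}$$

*(ii) Let $Q\subset[0,\infty)\times\mathbb R$ be a compact rectangle. Then $\mathbb E\|\bar F^\tau\|_{\mathscr C^4(Q)}^4\le C_Q$ whenever $ne^\tau$ is large.*

*(iii) If $\tau\to-\infty$ and $ne^\tau\to\infty$, then $\bar F^\tau$ converges in law to $f(0)^{1/2}\mathbb W$ in $\mathscr C^4(Q)$. Two such sequences with $|\tau-\tau'|\to\infty$ converge jointly to independent copies.*

*The bounds in (i) and (ii) also hold when the sum defining $F$ is restricted to a fixed set of indices.*

*Proof.* The Fourier transform of $\gamma_y^{(r)}$ is $\{-\log(1-i\xi)\}^r(1-i\xi)^{-z}$. The Hausdorff–Young inequality gives
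$$\|\gamma_y^{(r)}\|_2^2\le Cz^{-r-1/2},\qquad \|\gamma_y^{(r)}\|_4^4\le Cz^{-2r-3/2}.$$
Moreover $\mathbb E|\gamma_y^{(r)}(X_1/h)|^p\le h\|f\|_\infty\|\gamma_y^{(r)}\|_p^p$. Expanding the fourth moment of the sum proves the first bound in (2.3). The second follows from Hölder's inequality and
$$\sup_{y\ge Y}\bar F_r^4\le4\int_Y^\infty|\bar F_r|^3|\bar F_{r+1}|\,dy .$$

The equation in Proposition 2.1(i) holds for $\bar F$, and it turns $t$-derivatives into shifts in $y$. Hence $\bar F^\tau$ has bounded fourth moment in the Sobolev space $W^{5,4}(Q)$, which embeds compactly in $\mathscr C^4(Q)$. This proves (ii), and also tightness.

Let $k_1,k_2$ be two functions of the form $v\mapsto e^{-s}\gamma_y(e^{-s}v)$. The corresponding values of $\bar F^\tau$ have covariance $\int k_1k_2f(e^\tau v)\,dv+O(e^\tau)$, which tends to $f(0)\int k_1k_2$. Since $\gamma_y\le1$, the summands are $O\{(ne^\tau)^{-1/2}\}$, and covariances between $\bar F^\tau$ and $\bar F^{\tau'}$ are $O(e^{-|\tau-\tau'|/2})$. The Lindeberg theorem gives (iii). ■

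By Proposition 2.1(ii), the estimate at one bandwidth determines the estimates at all larger ones. Nevertheless, their numbers of modes can be prescribed freely.

**Theorem 2.3.** *Let $0<s_1<\dots<s_m$, and let $k_1,\dots,k_m$ be positive integers.*

*(i) Suppose that $f$ is nonincreasing and Lipschitz on $[0,\infty)$, and of class $\mathscr C^1$ with $f'<0$ on $[0,b]$. Consider the event that, for every $j$, the estimate with bandwidth $s_jn^{-1/3}$ has positive slope at $0$ and exactly $k_j$ modes in $(0,b)$. Its probability has a positive lower limit as $n\to\infty$.*

*(ii) There is a finite sample such that $\mathcal N_n(s_j)=k_j$ for every $j$.*

*Proof.* Put $\lambda=-f'(0)$ and $T^j=T_{s_1/s_j}$. Let $\mathcal E$ be the Banach space of $\mathscr C^1$ functions on $[0,\infty)$ that vanish at infinity together with their derivative. For $g\in L^2(0,\infty)$, set
$$H_jg(y)=\int s_j^{-1}\gamma_y(v/s_j)g(v)\,dv .$$
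Then $H_j=T^jH_1$ and $(H_jg)'\in\mathcal E$. Call a function in $-\lambda s_j+\mathcal E$ *$j$-good* if it is positive at $0$ and has exactly $2k_j-1$ zeros, all simple. This is an open condition. We first find $g$ such that $-\lambda s_j+(H_jg)'$ is $j$-good for all $j$.

*Step 1.* For $g_0(v)=-Ae^{-v}$,
$$d_j(y):=-\lambda s_j+(H_jg_0)'(y)=-\lambda s_j+A\log(1+s_j)\,(1+s_j)^{-y-1}.$$
For large $A$, this decreasing function has one zero $y_j>0$, which is simple. The $y_j$ are affine functions of $\log A$ with distinct slopes. We can therefore fix $A$ so that $y_i-y_j\notin\mathbb Z$ for $i\ne j$.

*Step 2.* Choose an odd smooth function $\chi_j$ that equals $d_j'(y_j)w$ for $|w|\ge1/2$ and has exactly $2k_j-1$ zeros, all simple. The difference $\chi_j(w)-d_j'(y_j)w$ is odd and compactly supported. So it equals $(s_1/s_j)^{y_j+1}\phi_j'(w)$ for some $\phi_j\in\mathscr C_c^\infty(-1,1)$. Put
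$$P_\varepsilon(y)=\varepsilon^2\sum_{i=1}^m\phi_i\{(y-y_i)/\varepsilon\}.$$
The function $(T^jP_\varepsilon)'$ is uniformly $O(\varepsilon)$. It vanishes outside the $\varepsilon$-neighbourhoods of the points $y_i-k$, $k=0,1,\dots$. By Step 1, $y_i-k=y_j$ only when $i=j$ and $k=0$. For small $\varepsilon$, therefore, $d_j+(T^jP_\varepsilon)'$ has the sign of $d_j$ on $|y-y_j|\ge\varepsilon$. On the remaining interval,
$$\varepsilon^{-1}\{d_j+(T^jP_\varepsilon)'\}(y_j+\varepsilon w)\longrightarrow\chi_j(w)\quad\text{in }\mathscr C^1[-1,1].$$
So we can fix $\varepsilon$ such that $P=P_\varepsilon$ belongs to $\mathscr C_c^\infty(0,\infty)$ and every $d_j+(T^jP)'$ is $j$-good.

*Step 3.* Write $P(y)\Gamma(y+1)=\varphi(e^{-y})$ with $\varphi\in\mathscr C^\infty[0,1]$, and approximate $\varphi$ by polynomials in $\mathscr C^2[0,1]$. This approximates $P$ by linear combinations of the functions $y\mapsto\gamma_y(e^{-i})$, $i\ge0$, uniformly on $[0,\infty)$ together with two derivatives. Each of these functions is a limit, in the same norm, of functions $H_1g$ with $g$ a bump concentrating at $s_1e^{-i}$. By (2.2), if $H_1g_1$ is close enough to $P$, then $g=g_0+g_1$ has the required property.

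*Step 4.* Let $h_j=s_jn^{-1/3}$ and $D_j(y)=n^{1/3}F_1(y,\log h_j)$. By Proposition 2.1(iii) and dominated convergence, $\mathbb ED_j\to-\lambda s_j$ in $\mathscr C^1$ on compact sets. For $y\le b/h_j$ and large $n$, the same proposition gives
$$\mathbb ED_j(y)\le-s_j\min_{[0,b]}|f'|\;\mathbb P(\mathcal Z_{b,h_j}+h_jV\le b)\le-c,$$
since the probability tends to $1/2$.

Apply Proposition 2.2(iii) with $e^\tau=n^{-1/3}$, and use (2.3) for large $y$. It follows that $(D_j-\mathbb ED_j)_j$ converges in law in $\mathcal E^m$ to $f(0)^{1/2}(\partial_y\mathbb W(\cdot,\log s_j))_j$. The support of a Gaussian measure contains its Cameron–Martin space [3, Theorem 3.6.1], and here that space contains $((H_jg)')_j$. Thus $(D_j-\mathbb ED_j)_j$ lies in any given neighbourhood of this point with a probability whose lower limit is positive.

Choose $Y$ larger than the zeros of all the $-\lambda s_j+(H_jg)'$, and such that $|(H_jg)'|<c/2$ on $[Y,\infty)$. If the neighbourhood is small and $n$ is large, then $D_j(0)>0$, $D_j$ has exactly $2k_j-1$ zeros in $[0,Y]$, all simple, and $D_j<0$ on $[Y,b/h_j]$. This proves (i).

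For (ii), take $f(u)=2(1-u)_+$ and $b=1$. No mode lies in $[1,\infty)$. Multiplying both the data and the bandwidths by $n^{1/3}$ leaves the numbers of modes unchanged. ■

From now on we assume (H). By Proposition 2.1(iii), $\mathbb E\widehat f'_{n,h}\to f'$ and $\mathbb E\widehat f_{n,h}''\to f''$ uniformly on $[0,b]$ as $h\to0$. So we can fix $x_0,c_0,h_0>0$ such that $f>0$ on $[0,b+h_0]$ and, for $h\le h_0$,
$$|\mathbb E\widehat f'_{n,h}|\ge c_0\ \text{ on }[0,x_0],\qquad \max\{|\mathbb E\widehat f'_{n,h}|,|\mathbb E\widehat f''_{n,h}|\}\ge c_0\ \text{ on }[0,b].\tag{2.4}$$
Let
$$\mathcal R_n=\{(y,t):0<hy<b,\ \eta_n<h<h_0\},$$
and let $\mathcal B_n$ be the number of births of $F$ in $\mathcal R_n$. Split the sample into two halves, of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and write $F=F^{[1]}+F^{[2]}$ accordingly. The next bound is uniform in $y$, which is what allows us to control births far from the boundary.

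**Proposition 2.4.** *Under (H), there are events $\Omega_n$ with $\mathbb P(\Omega_n)\to1$ such that the following hold for large $n$ and every open set $O\subset\mathcal R_n$.*

*(i) Let $\Psi\ge0$ be a continuous random function on $O$ with $\Psi\le\Psi^{[1]}+\Psi^{[2]}$, where $\Psi^{[i]}\ge0$ depends only on the $i$th half of the sample. Then*
$$\mathbb E\Big[\mathbf 1_{\Omega_n}\sum_{\text{births in }O}\frac\Psi J\Big]\le C\iint_Onhz^2\,\mathbb E\{\Psi^{[1]}+\Psi^{[2]}\}\,dy\,dt.\tag{2.5}$$

*(ii) In particular,*
$$\mathbb E\big[\mathbf 1_{\Omega_n}\#\{\text{births in }O\}\big]\le C\iint_O\big(z^{-3/2}+nh^5z\big)\,dy\,dt.\tag{2.6}$$

*Proof.* Let $\Omega^{[i]}$ be the event that each interval $I\subset[0,b+h_0]$ of length at least $\eta_n/4$ contains at least $cn|I|$ points of the $i$th half. Put $\Omega_n=\Omega^{[1]}\cap\Omega^{[2]}$. For small $c$, Chernoff's bound over a grid of $O(1/\eta_n)$ cells gives $\mathbb P(\Omega_n)\to1$.

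Write $\Phi=(F_1,F_2)=\Phi^{[1]}+\Phi^{[2]}$. We claim that, uniformly in $(y,t)\in\mathcal R_n$, $w\in\mathbb R^2$ and $\varepsilon>0$,
$$\mathbb P\big(\Omega^{[i]},\ |\Phi^{[i]}(y,t)-w|<\varepsilon\big)\le Cnhz^2\varepsilon^2.\tag{2.7}$$

Parametrize $v=\exp\{\psi(z)+\ell/\sqrt z\}$, and let $I$ be the range of $hv$ for $-1\le\ell\le0$. Since $z/2\le e^{\psi(z)}\le z$, we have $I\subset[0,b+h_0]$ and $|I|\ge h\sqrt z/4$. With $e_z(\ell)=\sqrt z\,\gamma_y(v)$, define
$$\xi_z(\ell):=\big(z\gamma_y^{(1)}(v),\,z^{3/2}\gamma_y^{(2)}(v)\big)=e_z(\ell)\big(\ell,\ \ell^2-z\psi'(z)\big).$$
By Stirling's formula, the entire function $e_z$ converges to the standard normal density locally uniformly on $\mathbb C$. Hence $\xi_z$ and all its derivatives are continuous in $z$ on the compact set $[1,\infty]$.

For a unit vector $\omega$, the entire function $\omega\cdot\xi_z$ is not constant, because it is not identically zero and tends to $0$ as $\ell\to+\infty$. By compactness there is $k$ such that
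$$\max_{1\le j\le k}|\partial_\ell^j(\omega\cdot\xi_z)|\ge c\quad\text{on }[-1,0],\text{ for all }\omega\text{ and }z.$$

Given $X_1\in I$, the corresponding value of $\ell$ has a density proportional to $vf(hv)$. This density is bounded above and below and is Lipschitz, uniformly on $\mathcal R_n$. Let $\varphi$ be the conditional characteristic function of $\xi_z(\ell)$. Cut $[-1,0]$ into a bounded number of intervals, on each of which one of the above derivatives stays above $c/2$ in absolute value. Van der Corput's lemma [14, Chapter VIII, §1], or integration by parts when $j=1$, gives $|\varphi(\zeta)|\le C|\zeta|^{-1/k}$ for $|\zeta|\ge1$. Fix $\rho_0\ge1$ with $C\rho_0^{-1/k}\le1/2$. For $|\zeta|\le\rho_0$,
$$1-|\varphi(\zeta)|^2\ge c\iint_{[-1,0]^2}\big[1-\cos\big(\zeta\cdot\{\xi_z(\ell)-\xi_z(\ell')\}\big)\big]\,d\ell\,d\ell'\ge c'|\zeta|^2,$$
again by compactness. Therefore $\int_{\mathbb R^2}|\varphi|^\nu\le C/\nu$ for large $\nu$, and a sum of $\nu$ independent copies of $\xi_z(\ell)$ has a density bounded by $C/\nu$.

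Now condition on the indices of the points of the $i$th half that fall in $I$, say $\nu$ of them, and on the values of the other points. The conditional density of $\Phi^{[i]}(y,t)$ is at most $C(nh)^2z^{5/2}/\nu$. On $\Omega^{[i]}$ one has $\nu\ge cnh\sqrt z$, and (2.7) follows.

Births are nondegenerate zeros of $\Phi$. So the inverse function theorem gives, for every sample,
$$\sum_{\text{births in }O}\frac\Psi J\le\liminf_{\varepsilon\to0}\frac1{\pi\varepsilon^2}\iint_O\Psi\,\mathbf 1_{\{|\Phi|<\varepsilon\}}\,dy\,dt .$$
Use Fatou's lemma and the inequality $\mathbf 1_{\Omega_n}\Psi\le\mathbf 1_{\Omega^{[2]}}\Psi^{[1]}+\mathbf 1_{\Omega^{[1]}}\Psi^{[2]}$. In each of the two terms, condition on the half that determines $\Psi^{[i]}$ and apply (2.7) to the other half. This proves (2.5).

For (ii), let $\Psi$ be the right side of (2.1), and let $\Psi^{[i]}=z\int_0^1F_4^{[i]}(y+s,t)^2ds$. By (2.3) and Proposition 2.1(iii),
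$$\mathbb E\Psi^{[i]}\le Cz\{(nh)^{-1}z^{-9/2}+h^4z^{-2}\}.$$
Substituting in (2.5) gives (2.6). ■

The second term in (2.6) is harmless for $h\le n^{-1/3}$, because
$$\int_0^{b/h}nh^5z\,dy\le Cnh^3.\tag{2.8}$$
We can now locate the births.

**Theorem 2.5.** *Under (H), for every $M\ge1$,*
$$\limsup_{n\to\infty}\mathbb P\big(\text{some birth in }\mathcal R_n\text{ has position }x>Mn^{-1/3}\big)\le CM^{-3/4}.$$

*Proof.* Let $r\in\{1,2\}$, $X\ge0$ and $nh\ge1$. For $h\le h'\le2h$ and $x\ge X$, (2.2) gives
$$|\widehat f^{(r)}_{n,h'}(x)-\mathbb E\widehat f_{n,h'}^{(r)}(x)|\le h^{-r}\sup_{y\ge X/(2h)}|\bar F_r(y,\log h)|.$$
By (2.3), the right side has fourth moment at most $Cn^{-2}h^{-2r-3/2}(h+X)^{-2r-1/2}$.

For $\lambda>0$ and $\mu\ge0$, sum this bound over $h=2^k\lambda n^{-1/3}$, $k\ge0$. Take $X=\mu n^{-1/3}$ when $r=1$, and $X=x_0$ when $r=2$. At a birth both derivatives of the estimate vanish. So (2.4) and Markov's inequality give, provided $\lambda n^{2/3}\ge1$,
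$$\mathbb P\big(\text{some birth in }\mathcal R_n\text{ has }x\ge\mu n^{-1/3},\ h\ge\lambda n^{-1/3}\big)\le\frac C{\lambda^{7/2}(\lambda+\mu)^{5/2}}+\frac C{n^{1/6}\lambda^{11/2}}.\tag{2.9}$$
By (2.6) and (2.8), the expected number, on $\Omega_n$, of births in $\mathcal R_n$ with $x>\mu n^{-1/3}$ and $h<\lambda n^{-1/3}$ is at most $C\{(\lambda/\mu)^{1/2}+\lambda^3\}$. Choose $\mu=M$ and $\lambda=M^{-1/2}$. ■

It remains to count the births. Let $\Sigma(y)$ be the Gram matrix in $L^2(0,\infty)$ of the four functions
$$\gamma_y^{(1)},\qquad\gamma_y^{(2)},\qquad\gamma_y^{(3)},\qquad\partial_y\{(y+1)(\gamma_{y+1}-\gamma_y)\}.$$
Let $\Sigma_2(y)$ be the Gram matrix of the first two. After division by $\gamma_y(v)$, the first three functions are polynomials in $\log v$ of degrees $1,2,3$, while the fourth contains the term $v\log v$. So the four are linearly independent. Let $\vartheta(y)\in(0,\pi)$ be the angle between the components of the last two that are orthogonal to the first two. Define
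$$\rho(y)=\frac{\sqrt{\det\Sigma(y)}}{2\pi^2\det\Sigma_2(y)}\,\{1-\vartheta(y)\cot\vartheta(y)\}>0,\qquad \kappa=\int_0^\infty\rho(y)\,dy.\tag{2.10}$$

**Theorem 2.6.** *One has $0<\kappa<\infty$. Under (H), with $L_n=\log(n^{-1/3}/\eta_n)$,*
$$\mathcal B_n/L_n\xrightarrow{\ \mathbb P\ }\kappa\quad\text{as }n\to\infty.$$
*In particular, with probability tending to one, $\mathcal N_n$ is not a nonincreasing function on $(\eta_n,h_0)$.*

*Proof. Step 1: the Gaussian field.* Fix $M>1$ and $Q=[0,M+1]\times[-1,1]$. Let $\beta:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[1/M,M]$ and supported in $(0,M+1)$. Let $\chi(s)=(1-|s|)_+$. For $G\in\mathscr C^4(Q)$, put
$$\Theta(G)=\sum_{\text{births of }G}\beta(y)\chi(s).$$

The field $\mathbb W$ is smooth, and $(\mathbb W_y,\mathbb W_{yy})$ is nondegenerate at each point. The weighted Kac–Rice formula [1, Theorems 6.2 and 6.4] therefore applies. It says that the births of $\mathbb W$ have intensity
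$$p_{(\mathbb W_y,\mathbb W_{yy})}(0,0)\;\mathbb E\big[(-\mathbb W_{ys}\mathbb W_{yyy})_+\,\big|\,\mathbb W_y=\mathbb W_{yy}=0\big],$$
where $p$ denotes the density. This intensity does not depend on $s$, because $\mathbb W(\cdot,\cdot+s)$ has the law of $e^{-s/2}\mathbb W$. At $s=0$, the vector $(\mathbb W_y,\mathbb W_{yy},\mathbb W_{yyy},\mathbb W_{ys})$ has covariance $\Sigma(y)$. For standard normal variables $U,U'$ with correlation $\cos\vartheta$,
$$\mathbb E(-UU')_+=(\sin\vartheta-\vartheta\cos\vartheta)/\pi .$$
Hence the intensity is $\rho(y)$, and $\mathbb E\Theta(\mathbb W)=\int\beta\rho$.

*Step 2: truncation.* Let $\|G\|$ be the largest supremum on $Q$ of a derivative of $G$ of order at most four. Let $\alpha$ be continuous and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $R\ge1$, put
$$\Theta_R(G)=\alpha(\|G\|/R)\sum_{\text{births of }G}\beta(y)\chi(s)\{1-\alpha(RJ)\}.$$
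When $\|G\|\le2R$, births with $J\ge1/R$ are separated by a distance that depends only on $R$. So $\Theta_R$ is bounded. It is continuous by the implicit function theorem, as the weights vanish on $\partial Q$. Also $\Theta_R\uparrow\Theta$ as $R\to\infty$. Since $J\le\|G\|^2$,
$$0\le\Theta(G)-\Theta_R(G)\le\sum_{\text{births in }Q^\circ}\Big(\frac2{RJ}+\frac{\|G\|}R\Big)\le\sum_{\text{births in }Q^\circ}\frac{2+\|G\|^3}{RJ}.\tag{2.11}$$

*Step 3: a law of large numbers over scales.* For integers $j$ with $1+\log\eta_n\le j\le-\frac13\log n$, let
$$G_j(y,s)=\{ne^j/f(0)\}^{1/2}\{F(y,j+s)-f(0)\}.$$
There are $L_n+O(1)$ such integers. For large $n$, the rectangles $Q^\circ+(0,j)$ lie in $\mathcal R_n$. The births of $G_j$ are the translates of those of $F$, with $J$ multiplied by $ne^j/f(0)$.

Because $f$ is Lipschitz, $\|\mathbb EG_j\|\le C_M(ne^{3j})^{1/2}$. By Proposition 2.2(iii), $G_j$ converges in law to $\mathbb W$ along any sequence with $ne^{3j}\to0$. Two such fields are asymptotically independent when $|j-j'|\to\infty$. Since $\Theta_R$ is bounded and continuous, computing the mean and the variance gives
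$$S_n:=\frac1{L_n}\sum_j\Theta_R(G_j)\longrightarrow\mathbb E\Theta_R(\mathbb W)\quad\text{in }L^2.\tag{2.12}$$

Split $G_j=G_j^{[1]}+G_j^{[2]}$, sharing the constant $f(0)$ in proportion to the sizes of the halves. Proposition 2.2(ii) gives $\mathbb E\|G_j^{[i]}\|^3\le C_M$. Apply (2.5) to (2.11), using $\|G_j\|^3\le4\|G_j^{[1]}\|^3+4\|G_j^{[2]}\|^3$. The factor $nh$ in (2.5) cancels against the rescaling of $J$, and
$$\mathbb E\big[\mathbf 1_{\Omega_n}\{\Theta(G_j)-\Theta_R(G_j)\}\big]\le C_M/R.\tag{2.13}$$

*Step 4: the other births.* Let $\lambda_n=L_n^{1/4}$, and let $\mathcal B_n'$ count the births in $\mathcal R_n$ with $h<\lambda_nn^{-1/3}$. By (2.9) with $\mu=0$, $\mathbb P(\mathcal B_n\ne\mathcal B_n')\to0$.

The sum $\sum_j\Theta(G_j)$ counts these births with the weight $\beta(y)\sum_j\chi(t-j)\le1$. This weight equals $1$ unless $y\notin[1/M,M]$, or $t$ lies in one of two intervals of total length $O(1+\log\lambda_n)$. By (2.6), (2.8) and (2.13), we get $\mathcal B_n'/L_n\ge S_n$ and
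$$\mathbb E\big[\mathbf 1_{\Omega_n}(\mathcal B_n'/L_n-S_n)\big]\le CM^{-1/2}+C_M/R+C(1+\lambda_n^3)/L_n.\tag{2.14}$$

Also $\mathbb E[\mathbf 1_{\Omega_n}\mathcal B'_n]\le CL_n$, by (2.6) and (2.8). So (2.12) shows that $\mathbb E\Theta_R(\mathbb W)\le C$ uniformly in $M$ and $R$. Letting $R\to\infty$ and then $M\to\infty$ gives $\mathbb E\Theta_R(\mathbb W)\to\kappa$, and thus $\kappa<\infty$. The theorem follows from (2.12) and (2.14), with the limits taken in the order $n$, $R$, $M$. ■

**Remark 2.7.** Inequality (2.1) explains the localization. At a birth, the equation of Proposition 2.1(i) differs from a heat equation only by a fourth-derivative remainder. The resulting bound $z^{-3/2}$ in (2.6) is integrable, so the interior contributes little. Near the origin the fluctuations are asymptotically scale invariant, and each unit of $\log h$ contributes $\kappa$ births on average. This stops at $h\asymp n^{-1/3}$, where the slope $f'(0)$ overtakes the noise.

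We close the section with three observations on the scope of these results.

**[A]** Theorems 2.5 and 2.6 do not cover bandwidths below $\eta_n$ or above $h_0$, positions beyond $b$, or densities with $f(0)=0$ or $f'(0)=0$. We have not treated the beta kernel.

**[B]** We have not evaluated $\kappa$ numerically. It may be small, as may the probabilities in Theorem 2.3, and nothing is claimed for moderate sample sizes.

**[C]** Theorem 2.6 counts creations only. Modes also disappear as $h$ grows, so the theorem does not say that $\mathcal N_n$ increases overall.

## 3 Applications to gamma and lognormal kernel estimators

First, births occur at bandwidths of ordinary size. The exponential density satisfies (H) for every $b$. For it, or for any density satisfying (H), Theorem 2.6 gives
$$\mathcal B_n=\{\kappa(a-1/3)+o_{\mathbb P}(1)\}\log n\quad\text{when }\eta_n=n^{-a},\ 1/3<a<1.$$
The order of the optimal bandwidth for mean integrated squared error is $n^{-2/5}$ [4]. About $(\kappa/15)\log n$ modes are born above it. The strong consistency condition of [9, Theorem 2.4] reads $nh^2/\log n\to\infty$ for the gamma kernel. It holds throughout the range $h>n^{-1/2}\log n$, which contains about $(\kappa/6)\log n$ births.

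Second, Silverman's test [13] rests on a single critical bandwidth that separates unimodal from multimodal estimates. Take $f(u)=2(1-u)_+$ and any $s>1$ and $k\ge2$. By Theorem 2.3(i),
$$\liminf_{n\to\infty}\mathbb P\big\{\mathcal N_n(n^{-1/3})=1,\ \mathcal N_n(sn^{-1/3})=k\big\}>0.$$
Thus, with probability bounded away from zero, the gamma kernel has no such separating bandwidth. The quantities $\inf\{h:\mathcal N_n(h)\le1\}$ and $\sup\{h:\mathcal N_n(h)>1\}$ then differ by a factor of at least $s$.

Third, Chen's bias-reducing modification [4] does not remove the effect. The modified estimator equals $F(\varrho(x/h),\log h)$, where $\varrho(w)=w^2/4$ for $w\le2$ and $\varrho(w)=w-1$ for $w\ge2$. Since $\varrho$ is an increasing bijection of $[0,\infty)$, this estimator has the same mode counts $\mathcal N_n(h)$. Its modes are born at the same bandwidths, at positions moved by at most $h$.

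Finally, consider the lognormal estimator that the mode-dispersion method produces in [9], and that of Jin and Kawczak [8]. Both have the form
$$x\longmapsto\frac1n\sum_{i=1}^n\frac1{X_i\,\sigma(h)\sqrt{2\pi}}\exp\Big[-\frac{\{\log x+m(h)-\log X_i\}^2}{2\sigma(h)^2}\Big],$$
with $\sigma$ increasing. For the first, $m(h)=h^2$ and $\sigma(h)=h$. In the variable $\log x+m(h)$, this is the Gaussian convolution of a fixed positive measure. Silverman's argument [13] applies unchanged and shows that the number of modes is nonincreasing in $h$ for every sample. These two lognormal estimators therefore never gain a mode under further smoothing. Under (H), the gamma estimator does so with probability tending to one, and within $\mathcal R_n$ the new modes appear only at the edge of the support.

## References

[1] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*. Wiley, Hoboken 2009.

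[2] J. Babaud, A.P. Witkin, M. Baudin and R.O. Duda, Uniqueness of the Gaussian kernel for scale-space filtering. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, **8** (1986), 26-33.

[3] V.I. Bogachev, *Gaussian Measures*. American Mathematical Society, Providence 1998.

[4] S.X. Chen, Probability density function estimation using gamma kernels. *Annals of the Institute of Statistical Mathematics*, **52** (2000), 471-480.

[5] B. Geshkovski, P. Rigollet and Y. Sun, On the number of modes of Gaussian kernel density estimators. arXiv:2412.09080 (2024).

[6] P. Hall, M.C. Minnotte and C. Zhang, Bump hunting with non-Gaussian kernels. *The Annals of Statistics*, **32** (2004), 2124-2141.

[7] S. Huckemann, K.-R. Kim, A. Munk, F. Rehfeldt, M. Sommerfeld, J. Weickert and C. Wollnik, The circular SiZer, inferred persistence of shape parameters and application to early stem cell differentiation. *Bernoulli*, **22** (2016), 2113-2142.

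[8] X. Jin and J. Kawczak, Birnbaum-Saunders and lognormal kernel estimators for modelling durations in high frequency financial data. *Annals of Economics and Finance*, **4** (2003), 103-124.

[9] C.C. Kokonendji and F.G.B. Libengué Dobélé-Kpoka, Asymptotic results for continuous associated kernel estimators of density functions. *African Diaspora Journal of Mathematics*, **21** (2018), 87-97.

[10] E. Mammen, J.S. Marron and N.I. Fisher, Some asymptotics for multimodality tests based on kernel density estimates. *Probability Theory and Related Fields*, **91** (1992), 115-132.

[11] P.G. Moschopoulos, The distribution of the sum of independent gamma random variables. *Annals of the Institute of Statistical Mathematics*, **37** (1985), 541-544.

[12] F. Ouimet, Minimax properties of gamma kernel density estimators under $L^p$ loss and $\beta$-Hölder smoothness of the target. arXiv:2602.10103 (2026).

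[13] B.W. Silverman, Using kernel density estimates to investigate multimodality. *Journal of the Royal Statistical Society, Series B*, **43** (1981), 97-99.

[14] E.M. Stein, *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*. Princeton University Press, Princeton 1993.

[15] S. Zhang, A note on the performance of the gamma kernel estimators at the boundary. *Statistics and Probability Letters*, **80** (2010), 548-557.
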